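# The Limits of Shell-Normalization: One Principal Component per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shell theory explains normalization (subtract a vector, then rescale to unit length) as a way to widen the gap between a class's distinctive-shell and the instances outside it. We ask how wide the gap can become when data in dimension $k$ is normalized $L$ times in succession, with arbitrary vectors. For $1\ll L\ll k$, we give the answer in closed form. It depends on a single number, the contrast between the two generators, and it exceeds the previously proposed optimum at every variance ratio but one. For generators with proportional covariances, we also solve the case where $L$ is comparable to $k$: the contrast is divided by the share of variance outside the top $L$ principal components. The main tool is a holomorphic extension theorem, which bounds all derivatives of a sequence of normalizations independently of its length. We also determine, to leading order, how well the fine levels of a hierarchy can be separated simultaneously, and we locate a sharp threshold at $L=k$.

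**Index Terms**—high dimension, normalization, distinctive-shells, hierarchical models, hyperbolic distance, Gaussian universality

## 1 Introduction

A photographer who wants more magnification can mount one lens in front of another. This helps for a while, but the optics eventually impose a limit. Knowing the limit tells the photographer when to stop adding glass.

Lin *et al.* [1] compare normalization to a zoom lens. In their theory, the instances of a generator $\mathbf A$, such as Siamese cats, lie on a thin shell. Other instances of an ancestral generator $\mathbf B$, such as cats, lie outside it. Normalizing with the mean of $\mathbf B$ makes the gap

$$2(1-v_{\mathbf A}/v_{\mathbf B}),\tag{1}$$

where $v$ denotes variance. No other ancestor's mean does better [1, Corollary 2].

However, normalized data can be normalized again. The operation is nonlinear, so a sequence of normalizations need not reduce to a single one. How far can the gap be widened in this way? How many steps does it take? Can fine and coarse distinctions be sharpened together?

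We answer these questions without restricting the normalization vectors.

**The widest gap:** With $o(k)$ normalizations, the gap between a generator and its ancestor has the exact ceiling

$$\frac32\sec^2\!\Big(\frac\pi6+\frac13\arccos\sqrt{v_{\mathbf A}/v_{\mathbf B}}\Big)-2.\tag{2}$$

For closely related classes, this is of the order of the square root of Eq. (1).

**The value of depth:** Passing this ceiling takes a number of steps proportional to $k$. For proportional covariances we find the whole trade-off. Each step is worth the variance of one principal component (Theorem 3).

**Depth of field:** To leading order, the gaps simultaneously attainable at the fine levels of a hierarchy form an ellipsoid. Keeping all these levels in focus costs only the square root of a logarithm (Theorem 4 and Corollary 2).

**A threshold:** On isotropic data, the gap produced by $k-k^{2/3+\epsilon}$ normalizations depends asymptotically on means and variances alone. With $k+4$ normalizations, two generators with the same mean and covariance can be sent to opposite poles (Corollary 3).

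**In summary:** Repeated normalization has a computable limit, and we construct sequences that attain it asymptotically.

### 1.1 Related Works

The closest works are shell theory [1] and its precursor [2]. Both compute the gap after one normalization with an ancestral mean. The precursor also runs several such normalizations side by side and averages their scores. Neither optimizes over all vectors or over compositions.

Composed normalizations are used on word embeddings. Zhang *et al.* [3] alternate mean subtraction with rescaling, prove convergence, and report gains over a single round. Mu and Viswanath [4] instead delete the leading principal components. Theorem 3 links these procedures: an optimal sequence of normalizations spends almost all of its steps deleting principal components.

Normalization has also been studied as a nonlinearity in networks. Ni *et al.* [5] show that layer normalization, interleaved with free linear maps, can beat the best linear ratio of within-class to total variance and can fit any labeling of a finite sample. Universal approximation theorems followed [6], [7]. These are existence results with trainable matrices. We study normalization by itself and obtain matching upper and lower bounds as a function of depth.

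Several ingredients are classical. Treating a mean and a standard deviation as a point of hyperbolic space comes from Fisher–Rao geometry [8]. One step of Lemma 1 is essentially the computation behind the Dunkl–Williams inequality [9]. Lemma 2 is the limit in which a distant pinhole camera becomes orthographic [10]. Lemma 4 is a standard Lindeberg–Stein comparison [11], [12], and the complex domain in Theorem 1 is of the kind used to continue harmonic functions [13]. To our knowledge, the extension theorem and the resulting gap laws are new.

## 2 Preliminaries

### 2.1 Mathematical Preliminaries

We divide raw data by $\sqrt k$, so that $\|\cdot\|^2$ is the normalized squared distance of [1].

**Definition 1.**

- *A random vector $\mathbf X\in\mathbb R^k$ has mean $\boldsymbol\mu_{\mathbf X}$, covariance $\Sigma_{\mathbf X}$, variance $v_{\mathbf X}=\operatorname{tr}\Sigma_{\mathbf X}$ and shell radius $\sigma_{\mathbf X}=\sqrt{v_{\mathbf X}}$.*
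- *$\mathbf X$ is a high dimensional **generator** if its centered coordinates have fourth moments at most $K/k^2$ and admit a dependency graph of degree less than $K$. The latter means that disjoint sets of coordinates with no edge between them are independent. The constant $K$ is fixed.*
- *$p_{\mathbf X}(L)$ is the share of $v_{\mathbf X}$ carried by the $L$ largest eigenvalues of $\Sigma_{\mathbf X}$. It equals $1$ for $L\ge k$.*
- *A **normalization** is a map $N_{\mathbf m}(\mathbf x)=(\mathbf x-\mathbf m)/\|\mathbf x-\mathbf m\|$. At $\mathbf x=\mathbf m$ it returns some fixed unit vector.*
- *A **cascade** of depth $L$ is a map $F=N_{\mathbf m_L}\circ\dots\circ N_{\mathbf m_1}$. Its vectors may depend on the generators in any way, but not on the instance being processed.*

The letter $C$ denotes constants that depend only on $K$. Every generator has $v_{\mathbf X}\le C$ and, by summing rows, $\|\Sigma_{\mathbf X}\|\le C/k$.

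Limits are taken as $k\to\infty$. In limit statements, we assume that variances converge to positive numbers and that distances between means converge to finite numbers. We use the same symbols for these limits. Changing $L$ by a bounded amount then changes $p_{\mathbf X}(L)$ by $O(1/k)$, and $L=o(k)$ implies $p_{\mathbf X}(L)\to0$.

We often use one Gaussian fact. If $\mathbf Z$ is Gaussian, with bounded $\|\mathbb E\mathbf Z\|$ and covariance of norm $O(1/k)$, then $\operatorname{var}\|\mathbf Z\|^2=O(1/k)$.

### 2.2 Gap and Contrast

Write $\widetilde{\boldsymbol\mu}_{\mathbf X}=\mathbb EF(\mathbf X)$. Following [1], the **gap** of $\mathbf B$ from the shell of $\mathbf A$ is

$$\begin{aligned}\mathcal G(F;\mathbf A,\mathbf B)&=\mathbb E\|F(\mathbf B)-\widetilde{\boldsymbol\mu}_{\mathbf A}\|^2-\mathbb E\|F(\mathbf A)-\widetilde{\boldsymbol\mu}_{\mathbf A}\|^2\\&=2\langle\widetilde{\boldsymbol\mu}_{\mathbf A},\widetilde{\boldsymbol\mu}_{\mathbf A}-\widetilde{\boldsymbol\mu}_{\mathbf B}\rangle\ \le\ 4.\end{aligned}\tag{3}$$

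Its supremum over cascades of depth at most $L$ is denoted $\mathcal G_L^*$.

The **contrast** of two generators is

$$\kappa=\frac{\|\boldsymbol\mu_{\mathbf A}-\boldsymbol\mu_{\mathbf B}\|^2+(\sigma_{\mathbf A}-\sigma_{\mathbf B})^2}{4\sigma_{\mathbf A}\sigma_{\mathbf B}}.\tag{4}$$

Thus $1+2\kappa$ is the mean squared distance between the classes, divided by the geometric mean of the mean squared distances within them. It also equals $\cosh\rho$, where $\rho$ is the hyperbolic distance between $(\boldsymbol\mu_{\mathbf A},\sigma_{\mathbf A})$ and $(\boldsymbol\mu_{\mathbf B},\sigma_{\mathbf B})$ in the upper half-space.

## 3 Normalization Cascades

One normalization can have an arbitrarily large derivative, so multiplying bounds across steps is of little use. Instead, we follow the part of a data-point that the normalization vectors cannot reach.

Let $V$ be any linear subspace containing $\mathbf m_2,\dots,\mathbf m_L$. Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. The **hidden radius** of $\mathbf x$ is

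$$h(\mathbf x)=\|Q(\mathbf x-\mathbf m_1)\|.$$

We postpone all rescaling by defining

$$\mathbf y_1=\mathbf x-\mathbf m_1,\qquad r_l=\|\mathbf y_l\|,\qquad\mathbf y_{l+1}=\mathbf y_l-r_l\mathbf m_{l+1}.\tag{5}$$

Then $Q\mathbf y_l=Q\mathbf y_1$ for all $l$. If $h(\mathbf x)>0$, no $r_l$ vanishes and $F(\mathbf x)=\mathbf y_L/r_L$.

For a single step, we write $\mathbf y_+=\mathbf y-r\mathbf m$. Expanding the square gives

$$r_+^2=r\,r^*,\qquad r^*=(1+\|\mathbf m\|^2)\,r-2\,\mathbf m\cdot\mathbf y.\tag{6}$$

So the only nonlinear operation in a step is a geometric mean of two linear functions of $(\mathbf y,r)$.

### 3.1 Cascades are Smooth

**Theorem 1.** *(**Holomorphic Extension**) Every cascade extends holomorphically to $\Omega=\{\mathbf x+i\boldsymbol\eta\in\mathbb C^k:\|\boldsymbol\eta\|<h(\mathbf x)\}$, where*

$$\|F(\mathbf x+i\boldsymbol\eta)\|^2\le\frac{h(\mathbf x)^2+\|\boldsymbol\eta\|^2}{h(\mathbf x)^2-\|\boldsymbol\eta\|^2}.\tag{7}$$

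*Consequently, for real $\mathbf x$ with $h(\mathbf x)>0$ and real unit vectors $\mathbf u_1,\dots,\mathbf u_j$,*

$$\|\partial_{\mathbf u_1}\cdots\partial_{\mathbf u_j}F(\mathbf x)\|\le2\big(3j/h(\mathbf x)\big)^j.\tag{8}$$

*Proof.* Extend the dot product bilinearly. By induction, we extend $\mathbf y_l$ and $r_l$ holomorphically to $\Omega$ so that $r_l^2=\mathbf y_l\cdot\mathbf y_l$, $\operatorname{Re}r_l>0$, and

$$\Delta_l:=\|\operatorname{Re}\mathbf y_l\|^2-(\operatorname{Re}r_l)^2\le\|\boldsymbol\eta\|^2.$$

The update in Eq. (5) leaves $Q\mathbf y_l$ unchanged, so $\|\operatorname{Re}\mathbf y_l\|\ge h(\mathbf x)$ throughout.

Since $\operatorname{Re}(\mathbf y_1\cdot\mathbf y_1)=\|\operatorname{Re}\mathbf y_1\|^2-\|\boldsymbol\eta\|^2>0$, we may take $r_1$ to be the principal square root. The inequality $(\operatorname{Re}r_1)^2\ge\operatorname{Re}(r_1^2)$ gives $\Delta_1\le\|\boldsymbol\eta\|^2$.

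For the inductive step, we have $\mathbf y_+\cdot\mathbf y_+=rr^*$. As $\mathbf m$ is real,

$$\operatorname{Re}r\,\operatorname{Re}r^*=\|\operatorname{Re}\mathbf y_+\|^2-\Delta\ge h(\mathbf x)^2-\|\boldsymbol\eta\|^2>0.\tag{9}$$

Hence $r$ and $r^*$ have arguments $\phi,\phi^*\in(-\pi/2,\pi/2)$. Define $r_+=\sqrt r\sqrt{r^*}$ with principal roots. This is holomorphic, has positive real part, and satisfies

$$(\operatorname{Re}r_+)^2=|rr^*|\cos^2\tfrac{\phi+\phi^*}2\ge|rr^*|\cos\phi\cos\phi^*=\operatorname{Re}r\,\operatorname{Re}r^*.$$

By Eq. (9), $\Delta_+\le\Delta$. This completes the induction.

Taking real parts in $r_L^2=\mathbf y_L\cdot\mathbf y_L$ gives $\|\operatorname{Im}\mathbf y_L\|^2-(\operatorname{Im}r_L)^2=\Delta_L$. Therefore $\|\mathbf y_L\|^2=|r_L|^2+2\Delta_L$. Also $|r_L|^2\ge(\operatorname{Re}r_L)^2\ge h(\mathbf x)^2-\|\boldsymbol\eta\|^2$. Dividing proves Eq. (7).

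Finally, $h$ is 1-Lipschitz. So the closed complex ball of radius $h(\mathbf x)/3$ about $\mathbf x$ lies in $\Omega$, and $\|F\|^2\le5/3$ on it. Cauchy's estimate for $F(\mathbf x+\sum_i\zeta_i\mathbf u_i)$ on the polydisc $|\zeta_i|\le h(\mathbf x)/(3j)$ gives Eq. (8). □

### 3.2 Cascades are Contractions

An exact ceiling requires a first-order bound with the exact constant. It takes the form of a Schwarz–Pick inequality.

**Lemma 1.** *Let $\mathbf u\in V$ be a unit vector, and put $t(\mathbf x)=\langle F(\mathbf x),\mathbf u\rangle$ and $a=\operatorname{artanh}t$. If $h=h(\mathbf x)$ and $h'=h(\mathbf x')$ are positive, then*

$$\cosh\big(a(\mathbf x)-a(\mathbf x')\big)\le1+\frac{\|P(\mathbf x-\mathbf x')\|^2+(h-h')^2}{2hh'}.\tag{10}$$

*In particular, $\|\nabla t\|\le(1-t^2)/h$.*

*Proof.* Primes refer to $\mathbf x'$. Put $\mathbf z_l=P\mathbf y_l$ and $J_l=r_lr_l'-\langle\mathbf z_l,\mathbf z_l'\rangle$. By Eq. (6) and the inequality of arithmetic and geometric means,

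$$r_+r_+'\le\tfrac12(r\,r^{*\prime}+r^*r')=(1+\|\mathbf m\|^2)rr'-r\langle\mathbf m,\mathbf z'\rangle-r'\langle\mathbf m,\mathbf z\rangle.$$

Subtracting $\langle\mathbf z-r\mathbf m,\mathbf z'-r'\mathbf m\rangle$ gives $J_+\le J$. Using $2r_1r_1'\le r_1^2+r_1'^2$, we obtain

$$2J_L\le2J_1\le\|P(\mathbf x-\mathbf x')\|^2+h^2+h'^2.$$

Write $\mathbf z_L=\zeta\mathbf u+\mathbf w$ with $\mathbf w\perp\mathbf u$, and let $s^2=h^2+\|\mathbf w\|^2$. Then $r_L=s\cosh a$ and $\zeta=s\sinh a$. Cauchy–Schwarz gives $ss'\ge hh'+\|\mathbf w\|\|\mathbf w'\|$, so

$$J_L=ss'\cosh(a-a')-\langle\mathbf w,\mathbf w'\rangle\ge hh'\cosh(a-a').$$

This proves Eq. (10). Its numerator is at most $\|\mathbf x-\mathbf x'\|^2$, so letting $\mathbf x'\to\mathbf x$ gives $\|\nabla a\|\le1/h$. □

### 3.3 Shells after a Cascade

The hidden radius of a typical instance is governed by the variance outside the top $L$ principal components. Combining this with Theorem 1 yields the next result, which is proved in Appendix A.

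**Theorem 2.** *(**Two Moments Suffice**) Let $\mathbf X$ be a generator and $\widehat{\mathbf X}$ the Gaussian with the same mean and covariance. Suppose $s^2=(1-p_{\mathbf X}(L))v_{\mathbf X}>0$. For every cascade of depth at most $L$ and every unit vector $\mathbf u$,*

$$\|\mathbb EF(\mathbf X)-\mathbb EF(\widehat{\mathbf X})\|+\operatorname{var}\langle F(\mathbf X),\mathbf u\rangle\le\frac{C}{s^3\sqrt k}.\tag{11}$$

Since $\|F(\mathbf X)-\mathbf c\|^2=1-2\langle F(\mathbf X),\mathbf c\rangle+\|\mathbf c\|^2$, shells remain thin whenever $s$ stays away from zero. In that case the gap in Eq. (3), which was defined as an average, is also the gap of almost every instance.

## 4 The Widest Gap

### 4.1 Three Moves

Our optimal cascades use three moves: deletion, entry and shift. A **deletion** is a projection $\mathbf x\mapsto\mathbf x-\langle\mathbf x,\mathbf u\rangle\mathbf u$ with $\|\mathbf u\|=1$. It costs one normalization.

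**Lemma 2.** *Let $\Phi$ be a composition of $L$ normalizations and deletions that ends with a normalization. There are cascades of depth $L$ that converge to $\Phi$ at every point where $\Phi$ meets no zero denominator.*

*Proof.* On bounded sets, $\|\mathbf x+R\mathbf u\|=R+\langle\mathbf x,\mathbf u\rangle+O(1/R)$. Hence

$$R\big(N_{-R\mathbf u}(\mathbf x)-\mathbf u\big)\to\mathbf x-\langle\mathbf x,\mathbf u\rangle\mathbf u\qquad(R\to\infty),$$

uniformly on bounded sets. Replace each deletion by the left side. By continuity, the composition converges at the stated points. Each added translation and dilation is absorbed by the next normalization, because $N_{\mathbf m}(R(\mathbf y-\mathbf u))=N_{\mathbf u+\mathbf m/R}(\mathbf y)$. □

By bounded convergence, we may use deletions in lower bounds for the gap, provided zero denominators have vanishing probability. We may also translate the input, as this only changes $\mathbf m_1$.

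For the other two moves, fix a unit vector $\mathbf e$. A random vector has **state** $(b,s)$, with $s>0$, if it equals

$$b\,\mathbf e+s\,\mathbf U+o_P(1),\qquad\text{where }\|\mathbf U\|\to1\text{ and }\langle\mathbf U,\mathbf e\rangle\to0\text{ in probability}.$$

The map $N_{\lambda\mathbf e}$ keeps $\mathbf U$ and changes the state to $(\tanh a,\operatorname{sech}a)$, where $a=\operatorname{arsinh}((b-\lambda)/s)$. We call $a$ the **position**. The distance $\rho\ge0$ between two states is defined by

$$\cosh\rho=\frac{(b-b')^2+s^2+s'^2}{2ss'}.$$

**Lemma 3.**

- *(Entry) Given states at distance $\rho$ with $b\ge b'$, one normalization makes $a-a'$ arbitrarily close to $\rho$.*
- *(Shift) For $T\in\mathbb R$ and an integer $M\ge\max(1,2|T|)$, there are $M$ normalizations that add $T$ to every position, with error at most $T^2/M$.*

*Proof.* If $b>b'$, choose $\lambda$ so that both states have the same Euclidean distance $r$ from $(\lambda,0)$. Then $a>a'$ and

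$$\cosh(a-a')=\frac{r^2-(b-\lambda)(b'-\lambda)}{ss'}=\cosh\rho.$$

If $b=b'$, then $\rho=|\ln(s'/s)|$, and $a-a'\to\pm\ln(s'/s)$ as $\lambda\to\mp\infty$.

For the shift, $N_{-\lambda\mathbf e}$ sends position $a$ to $a_\lambda=\operatorname{arsinh}(\sinh a+\lambda\cosh a)$. We have $\partial_\lambda a_\lambda=1/\|(\tanh a+\lambda,\operatorname{sech}a)\|$, which is within $2|\lambda|$ of $1$ for $|\lambda|\le1/2$. Thus $|a_\lambda-a-\lambda|\le\lambda^2$. Take $M$ steps with $\lambda=T/M$. □

### 4.2 The Ceiling

Two generators at positions $a$ and $a-\rho$, each with $\mathbb E\mathbf U=0$ and $\mathbb E\|\mathbf U\|^2$ bounded, have limiting gap $2\tanh a\,(\tanh a-\tanh(a-\rho))$. With $t=\tanh a$ and $\tau=\tanh\rho$, this is

$$f_\tau(t)=\frac{2\tau t(1-t^2)}{1-\tau t}.\tag{12}$$

For $0<\tau<1$, the derivative has the sign of $1-3t^2+2\tau t^3$, which decreases on $[0,1]$ and has one root there. Substituting $t=1/(2\cos\phi)$ turns the equation for the root into $\cos3\phi=-\tau$, so $3\phi=\pi/2+\arcsin\tau$. At the root, $1-\tau t=(1-t^2)/(2t^2)$, and therefore $f_\tau=4\tau t^3=6t^2-2$. Writing $\cosh\rho=1+2\kappa$, we get

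$$\max_{0\le t\le1}f_\tau(t)=\Gamma(\kappa):=\frac32\sec^2\!\Big(\frac\pi6+\frac13\arccos\frac1{1+2\kappa}\Big)-2.\tag{13}$$

The function $\Gamma$ increases continuously from $\Gamma(0)=0$ to $\Gamma(\infty)=4$.

**Theorem 3.** *(**Widest Gap**) Let $\mathbf A,\mathbf B$ be generators with limiting contrast $\kappa$. Let $L=L(k)\to\infty$, with $p_{\mathbf A}(L)\to p_{\mathbf A}$ and $p_{\mathbf B}(L)\to p_{\mathbf B}$.*

*(a) If $L=o(k)$, then $\mathcal G_L^*\to\Gamma(\kappa)$.*

*(b) If $\Sigma_{\mathbf A}/v_{\mathbf A}=\Sigma_{\mathbf B}/v_{\mathbf B}$, write $p=p_{\mathbf A}=p_{\mathbf B}$. Unless both $\kappa=0$ and $p=1$,*

$$\mathcal G_L^*\to\Gamma\Big(\frac\kappa{1-p}\Big).\tag{14}$$

*(c) For arbitrary covariances with $p_{\mathbf A},p_{\mathbf B}<1$, we have $\limsup\mathcal G_L^*\le\Gamma(\kappa')<4$, where*

$$1+2\kappa'=\frac{1+2\kappa}{\sqrt{(1-p_{\mathbf A})(1-p_{\mathbf B})}}.$$

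*Proof.* Assume first that $p_{\mathbf A},p_{\mathbf B}<1$. By Theorem 2 and Eq. (3), replacing the generators by Gaussians changes every gap by $o(1)$, uniformly over cascades. The Gaussians are again generators, with constant $3K$. So we take $\mathbf A,\mathbf B$ to be Gaussian, and we put $\delta=\lim\|\boldsymbol\mu_{\mathbf A}-\boldsymbol\mu_{\mathbf B}\|^2$.

**Upper bounds.** Take any sequence of cascades of depth at most $L$. Let $\mathbf u$ be the direction of $\widetilde{\boldsymbol\mu}_{\mathbf A}$, or any unit vector if that mean is zero. Let $V$ be spanned by the normalization vectors after the first, together with $\mathbf u$, $\boldsymbol\mu_{\mathbf A}-\mathbf m_1$ and $\boldsymbol\mu_{\mathbf B}-\mathbf m_1$. Then $\dim V\le L+2$.

Any subsequence has a further subsequence along which, for $\mathbf X=\mathbf A,\mathbf B$,

$$\operatorname{tr}(P\Sigma_{\mathbf X})/v_{\mathbf X}\to q_{\mathbf X}\le p_{\mathbf X},\qquad\mathbb E\,t(\mathbf X)\to t_{\mathbf X}.$$

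Here $t_{\mathbf A}\ge0$, and the gap tends to $2t_{\mathbf A}(t_{\mathbf A}-t_{\mathbf B})$. By Theorem 2, $t(\mathbf X)\to t_{\mathbf X}$ in probability. Also $h(\mathbf X)^2=\|Q(\mathbf X-\boldsymbol\mu_{\mathbf X})\|^2\to(1-q_{\mathbf X})v_{\mathbf X}$ in probability.

We may apply Lemma 1 to any coupling of $\mathbf A$ and $\mathbf B$.

For (c), take them independent. Then $\|P(\mathbf A-\mathbf B)\|^2\to\delta+q_{\mathbf A}v_{\mathbf A}+q_{\mathbf B}v_{\mathbf B}$, so the right side of Eq. (10) tends to

$$\frac{\delta+v_{\mathbf A}+v_{\mathbf B}}{2\sigma_{\mathbf A}\sigma_{\mathbf B}\sqrt{(1-q_{\mathbf A})(1-q_{\mathbf B})}}\le1+2\kappa'.$$

For (b), take $\mathbf A=\boldsymbol\mu_{\mathbf A}+\sigma_{\mathbf A}\mathbf U$ and $\mathbf B=\boldsymbol\mu_{\mathbf B}+\sigma_{\mathbf B}\mathbf U$ with a common Gaussian $\mathbf U$. Now $q_{\mathbf A}=q_{\mathbf B}=q$, and

$$\|P(\mathbf A-\mathbf B)\|^2\to\delta+q(\sigma_{\mathbf A}-\sigma_{\mathbf B})^2,\qquad(h-h')^2\to(1-q)(\sigma_{\mathbf A}-\sigma_{\mathbf B})^2.$$

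So the right side of Eq. (10) tends to $1+2\kappa/(1-q)\le1+2\kappa/(1-p)$.

In either case, write the final bound as $\cosh\rho$ and put $\tau=\tanh\rho$. For each $\epsilon>0$, we have $t(\mathbf B)\ge\tanh(a(\mathbf A)-\rho-\epsilon)$ with probability tending to one. Hence $t_{\mathbf B}\ge(t_{\mathbf A}-\tau)/(1-\tau t_{\mathbf A})$, and the limiting gap is at most $f_\tau(t_{\mathbf A})$. Eq. (13) gives the upper bounds in (b) and (c). The upper bound in (a) is (c) with $p_{\mathbf A}=p_{\mathbf B}=0$.

**Lower bounds.** Move the origin to $\boldsymbol\mu_{\mathbf B}$ and let $\mathbf e$ point towards $\boldsymbol\mu_{\mathbf A}$, choosing it arbitrarily if the means coincide. The states are $(\sqrt\delta,\sigma_{\mathbf A})$ and $(0,\sigma_{\mathbf B})$. Their distance $\rho$ satisfies $\sinh^2(\rho/2)=\kappa$.

For (a), perform an entry, then shift $\mathbf A$ to the maximizer of Eq. (12). With a number of steps independent of $k$, the limiting gap comes arbitrarily close to $\Gamma(\kappa)$. This also covers (b) when $\kappa=0$.

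For (b) with $\kappa>0$, use three stages.

1. Perform an entry and a shift, bringing the positions close to $\rho/2$ and $-\rho/2$.
2. Let $E$ be the intersection of $\mathbf e^\perp$ with the span of the top $L-M$ eigenvectors of the common covariance shape. Delete an orthonormal basis of $E$. Here $M$ is the fixed number of steps used by stages 1 and 3.
3. Perform an entry and a shift, as in (a).

Stage 1 keeps the vector $\mathbf U$ of each generator. The subspace $E$ carries a share $p+o(1)$ of its variance. So stage 2 changes a state $(b,s)$ into $(b,s\sqrt{1-p})$, with $\mathbf U$ replaced by its rescaled projection onto $E^\perp$. The two states are now arbitrarily close to

$$\big(\pm\tanh(\rho/2),\ \sqrt{1-p}\,\operatorname{sech}(\rho/2)\big).$$

These have contrast $\sinh^2(\rho/2)/(1-p)=\kappa/(1-p)$. Stage 3 therefore brings the limiting gap arbitrarily close to Eq. (14), with at most $L$ steps in total.

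Finally, suppose $p=1$ and $\kappa>0$. For each $p'\in(0,1)$ there is $L'\le L$ with $L'\to\infty$ and $p_{\mathbf A}(L')\to p'$. Thus $\liminf\mathcal G_L^*\ge\Gamma(\kappa/(1-p'))$, which tends to $4$ as $p'\to1$. □

When $\mathbf B$ is an ancestor of $\mathbf A$, the mean-variance constraint [1, Theorem 2] states that $\|\boldsymbol\mu_{\mathbf A}-\boldsymbol\mu_{\mathbf B}\|^2\to v_{\mathbf B}-v_{\mathbf A}$. Then $1+2\kappa=\sigma_{\mathbf B}/\sigma_{\mathbf A}$ and $\tau^2=1-v_{\mathbf A}/v_{\mathbf B}$. The gap in Eq. (1) is $2\tau^2=f_\tau(\tau)$. It is the maximum of $f_\tau$ exactly when $1-3\tau^2+2\tau^4=0$, that is, when $\tau^2=1/2$. Thus:

**Corollary 1.** *Suppose the mean-variance constraint holds with $v_{\mathbf B}>v_{\mathbf A}$, and $1\ll L\ll k$. The widest gap tends to Eq. (2), which strictly exceeds Eq. (1) unless $v_{\mathbf B}=2v_{\mathbf A}$. As $\tau\to0$, it equals $\beta\tau+O(\tau^2)$, where*

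$$\beta=\max_{0\le t\le1}2t(1-t^2)=\frac4{3\sqrt3}.$$

| $v_{\mathbf A}/v_{\mathbf B}$ | Ancestor's mean [1] | Best cascade, $1\ll L\ll k$ | Best cascade, $L=k/2$ |
|---|---|---|---|
| 0.99 | 0.020 | 0.082 | 0.118 |
| 0.75 | 0.500 | 0.556 | 0.842 |
| 0.50 | 1.000 | 1.000 | 1.478 |
| 0.01 | 1.980 | 3.368 | 3.653 |

TABLE 1: Limiting gaps for an isotropic generator and an isotropic ancestor, evaluated from Eq. (1) and Eq. (14).

### 4.3 An Intuitive Reading of the Ceiling

A generator's variance is spread over many directions, and a short cascade reaches only a few of them. The rest of the variance is scaled along with the signal. A short cascade therefore cannot raise the contrast. It can only move the pair to the place on the sphere where its contrast yields the largest gap.

A long cascade can remove variance, at the rate of one direction per step. However, deleting directions shrinks both shells, and so it also shrinks the difference between their radii. Stage 1 avoids this loss. It first converts the difference of radii into a difference of means, which the deletions leave intact.

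## 5 Depth of Field

Normalizing with a recent ancestor's mean places all more distant ancestors at the same gap [1]. Fine and coarse recognition thus appear to compete. We now measure how much of this competition is unavoidable.

Fix a lineage of generators $\mathbf A_0,\dots,\mathbf A_n$, where $\mathbf A_n$ is the class of interest. Assume $v_0>\dots>v_n$ and the mean-variance constraint $\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2\to|v_i-v_j|$. Let $L\to\infty$. Assume either that $L=o(k)$, in which case $p=0$, or that the covariances are proportional with $p<1$. Define

$$\varepsilon_c=\frac{v_c-v_n}{(1-p)v_n},\qquad S_c(\mathbf w)=\sum_{j=c}^{n-1}w_j\sqrt{\varepsilon_j-\varepsilon_{j+1}}.$$

A **gap profile** is a vector of limits $g_c=\lim\mathcal G(F_k;\mathbf A_n,\mathbf A_c)$, $0\le c<n$, for a single sequence of cascades $F_k$ of depth at most $L$.

**Theorem 4.** *(**Gap Profiles**) There is an absolute constant $C_0$ such that every gap profile satisfies*

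$$|g_c-\beta S_c(\mathbf w)|\le C_0\,\varepsilon_c\qquad(0\le c<n)\tag{15}$$

*for some $\mathbf w$ in the unit ball of $\mathbb R^n$. Conversely, every such $\mathbf w$ has a gap profile satisfying Eq. (15).*

The proof is in Appendix B. The theorem is informative for fine-grained lineages, where $\varepsilon_0$ is small. Taken alone, level $c$ can reach a gap of $\beta\sqrt{\varepsilon_c}$ to leading order. The next result gives the fraction of this that all levels can reach together.

**Corollary 2.** *The supremum over gap profiles of $\min_c g_c/(\beta\sqrt{\varepsilon_c})$ is $H^{-1/2}+O(\sqrt{\varepsilon_0})$, where*

$$H=\sum_{j=0}^{n-1}\frac{\sqrt{\varepsilon_j}-\sqrt{\varepsilon_{j+1}}}{\sqrt{\varepsilon_j}+\sqrt{\varepsilon_{j+1}}}\ \le\ 1+\frac14\ln\frac{\varepsilon_0}{\varepsilon_{n-1}}.$$

*Proof.* By Theorem 4, it suffices to find the largest $\gamma$ for which some $\|\mathbf w\|\le1$ has $S_c\ge\gamma\sqrt{\varepsilon_c}$ for all $c$. The weights $\omega_j=1/(\sqrt{\varepsilon_j}+\sqrt{\varepsilon_{j+1}})$ increase with $j$. With $S_n=0$, summation by parts and Cauchy–Schwarz give

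$$\gamma H\le\sum_j\omega_j(S_j-S_{j+1})\le\Big(\sum_j\omega_j^2(\varepsilon_j-\varepsilon_{j+1})\Big)^{1/2}=\sqrt H.$$

Equality holds for $w_j=\omega_j\sqrt{(\varepsilon_j-\varepsilon_{j+1})/H}$. The last term of $H$ is $1$. The others equal $\tanh(\frac14\ln(\varepsilon_j/\varepsilon_{j+1}))$, and $\tanh x\le x$ gives the stated bound. □

**Implications:** Even if the $\varepsilon_c$ span four orders of magnitude, every level can keep 55% of its own ceiling to leading order. Most of this gain needs only one step. For $p=0$ and a unit vector $\mathbf w$, Appendix B gives an explicit single normalization with profile $\frac{27}{32}\beta S_c(\mathbf w)+O(\varepsilon_c)$.

## 6 General Discussion

### 6.1 A Threshold at Depth $k$

Theorem 3(b) leaves out the case $\kappa=0$, $p=1$. Here the first two moments no longer determine the gap.

**Corollary 3.** *If $\mathbf A$ and $\mathbf B$ have the same mean and both have covariance $I/k$, then $\mathcal G_L^*\le Ck/(k-L)^{3/2}$ for $L<k$. However, if $\mathbf A$ is uniform on $\{\pm k^{-1/2}\}^k$ and $\mathbf B\sim\mathcal N(0,I/k)$, with $k\ge2$, then $\mathcal G_{k+4}^*=4$.*

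*Proof.* The first claim is Theorem 2 with $s^2=(k-L)/k$.

For the second, we adapt the merging construction of [5]. Delete $\mathbf e_2,\dots,\mathbf e_k$, normalize with $-\mathbf e_2$, and delete $\mathbf e_1$. This leaves $q\mathbf e_2$, where $q=(1+x_1^2)^{-1/2}$. Under $\mathbf A$, $q$ equals a constant $q_0$. Under $\mathbf B$, it differs from $q_0$ almost surely.

Next, normalize with $q_0\mathbf e_2-\epsilon\mathbf e_1$ and delete $\mathbf e_2$. This leaves $\epsilon(\epsilon^2+(q-q_0)^2)^{-1/2}\mathbf e_1$. A last normalization with $\mathbf e_1/2$ sends $\mathbf A$ to $\mathbf e_1$. It sends $\mathbf B$ to $-\mathbf e_1$ with probability tending to one as $\epsilon\downarrow0$. We have used $k+4$ steps and almost surely met no zero denominator, so Lemma 2 applies. □

### 6.2 Normalization Layers

For an orthogonal matrix $O$ and a scalar $\gamma>0$,

$$N_{\mathbf m}(\gamma O\mathbf x)=O\,N_{O^T\mathbf m/\gamma}(\mathbf x).$$

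Consider a network made of orthogonal weights, scalar gains, biases and RMS normalizations without a stabilizing constant, ending in a normalization. Up to its output scale, it is a cascade followed by an orthogonal map. All our results therefore apply to it, however it is trained. At depths below the width, the separating power found in [5] must rely on weights that are not of this form.

### 6.3 Limitations

First, when $L$ is proportional to $k$, the exact law requires proportional covariances. For other covariances we prove the bound in Theorem 3(c) and do not claim that it is sharp.

Second, we optimize the gap as shell theory defines it. At finite $k$, a wider gap need not give a lower error rate, because a cascade also changes the thickness of the shells. We report no experiments.

Third, the optimal cascades use the generators' means and principal components, and deletions require high numerical precision. The upper bounds hold however the vectors are obtained.

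## 7 Conclusion

We have determined how far repeated normalization can widen the gap of a distinctive-shell. Cascades that are short relative to the dimension reach $\Gamma(\kappa)$. For proportional covariances, longer ones reach $\Gamma(\kappa/(1-p))$, where $p$ is the share of variance in as many principal components as there are steps. Both limits come from the part of the data that the normalization vectors cannot reach, which keeps a cascade smooth and contracting at any depth. The exact law for long cascades and generators of different covariance shapes remains open.

## References

[1] W.-Y. Lin, S. Liu, C. Ren, N.-M. Cheung, H. Li, and Y. Matsushita, "Shell theory: A statistical model of reality," *IEEE TPAMI*, vol. 44, no. 10, pp. 6438–6453, 2022.

[2] W.-Y. Lin, "Hierarchical models: Intrinsic separability in high dimensions," arXiv:2003.07770, 2020.

[3] M. Zhang, K. Xu, K. Kawarabayashi, S. Jegelka, and J. Boyd-Graber, "Are girls neko or shōjo? Cross-lingual alignment of non-isomorphic embeddings with iterative normalization," in *ACL*, 2019.

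[4] J. Mu and P. Viswanath, "All-but-the-top: Simple and effective postprocessing for word representations," in *ICLR*, 2018.

[5] Y. Ni, Y. Guo, J. Jia, and L. Huang, "On the nonlinearity of layer normalization," in *ICML*, 2024.

[6] Y. Ni, Y. Guo, Y. Liu, W. Sun, J. Luo, W. Wu, and L. Huang, "Parallel layer normalization for universal approximation," arXiv:2505.13142, 2025.

[7] Y. Cai and X.-C. Tai, "Universal approximation by neural flows with separation structure," arXiv:2612.39034, 2026.

[8] S. I. R. Costa, S. A. Santos, and J. E. Strapasson, "Fisher information distance: A geometrical reading," *Discrete Applied Mathematics*, vol. 197, pp. 59–69, 2015.

[9] C. F. Dunkl and K. S. Williams, "A simple norm inequality," *American Mathematical Monthly*, vol. 71, pp. 53–54, 1964.

[10] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*, 2nd ed. Cambridge University Press, 2004.

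[11] S. Chatterjee, "A generalization of the Lindeberg principle," *Annals of Probability*, vol. 34, pp. 2061–2076, 2006.

[12] A. Röllin, "Stein's method in high dimensions with applications," *Annales de l'IHP Probabilités et Statistiques*, vol. 49, pp. 529–549, 2013.

[13] N. Aronszajn, T. M. Creese, and L. J. Lipkin, *Polyharmonic Functions*. Clarendon Press, 1983.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A: Proof of Theorem 2 in Sec. 3.3

We first prove the comparison lemma in the form we need.

**Lemma 4.** *Let $\psi:\mathbb R^k\to\mathbb R$ have bounded continuous derivatives up to order three, with third partial derivatives at most $M$ in absolute value. Then $|\mathbb E\psi(\mathbf X)-\mathbb E\psi(\widehat{\mathbf X})|\le CM/\sqrt k$.*

*Proof.* Take $\mathbf X$ and $\widehat{\mathbf X}$ independent. Put $\mathbf Y=\mathbf X-\boldsymbol\mu$ and $\mathbf Z=\boldsymbol\mu+\sqrt\lambda\,\mathbf Y+\sqrt{1-\lambda}\,(\widehat{\mathbf X}-\boldsymbol\mu)$. Let $D_i$ consist of $i$ and its neighbors in the dependency graph. For $0<\lambda<1$, Gaussian integration by parts gives

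$$2\frac{d}{d\lambda}\mathbb E\psi(\mathbf Z)=\sum_i\Big(\lambda^{-1/2}\,\mathbb E[Y_i\partial_i\psi(\mathbf Z)]-\sum_{j\in D_i}\Sigma_{ij}\,\mathbb E\,\partial_i\partial_j\psi(\mathbf Z)\Big).\tag{16}$$

Let $\mathbf Z^D$ denote $\mathbf Z$ with $Y_j$ replaced by zero for $j\in D$. By Hölder's inequality, $\mathbb E|Y_iY_jY_l|$ and $|\Sigma_{ij}|\,\mathbb E|Y_l|$ are at most $Ck^{-3/2}$. Since $Y_i$ is centered and independent of $\mathbf Z^{D_i}$, Taylor expansion gives

$$\lambda^{-1/2}\,\mathbb E[Y_i\partial_i\psi(\mathbf Z)]=\sum_{j\in D_i}\mathbb E[Y_iY_j\,\partial_i\partial_j\psi(\mathbf Z^{D_i})]+O(Mk^{-3/2}).$$

In the $j$th term, replace $\mathbf Z^{D_i}$ by $\mathbf Z^{D_i\cup D_j}$. This vector is independent of $(Y_i,Y_j)$, so the term becomes $\Sigma_{ij}\mathbb E\,\partial_i\partial_j\psi(\mathbf Z^{D_i\cup D_j})$. Then replace $\mathbf Z^{D_i\cup D_j}$ by $\mathbf Z$. Each replacement costs $O(Mk^{-3/2})$.

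Hence each of the $k$ summands in Eq. (16) is $O(Mk^{-3/2})$. Integrating over $\lambda$ proves the lemma. □

**Proof of Theorem 2:** Put $\eta=s^{-3}k^{-1/2}$. Since $s\le C$, we have $1/(ks^2)\le C\eta$. If $ks^2$ is below a fixed constant, then $\eta$ is bounded below and the claim is trivial. So assume $ks^2$ is large.

We use the Gaussian Poincaré inequality [14]: every $\ell$-Lipschitz function $f$ satisfies $\operatorname{var}f(\widehat{\mathbf X})\le\ell^2\|\Sigma_{\mathbf X}\|$.

Let $V$ be the span of the normalization vectors after the first. Then $\mathbb Eh(\widehat{\mathbf X})^2\ge\operatorname{tr}(Q\Sigma_{\mathbf X})\ge s^2$ and $\operatorname{var}h(\widehat{\mathbf X})\le C/k$. So $\mathbb Eh(\widehat{\mathbf X})\ge3s/4$, and Chebyshev's inequality gives

$$\mathbb P\big(h(\widehat{\mathbf X})<s/2\big)\le C/(ks^2)\le C\eta.$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ below $1/16$ and $1$ above $1/4$. Put

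$$\chi=\chi_0(h^2/s^2),\qquad t=\langle F,\mathbf u\rangle,\qquad\psi=\chi\,t.$$

By Eq. (8) and the product rule, $\chi$, $\psi$ and $\psi^2$ are smooth on $\mathbb R^k$, and their derivatives of order $j\le3$ along unit vectors are at most $Cs^{-j}$. By Lemma 4, each of these three functions has expectations under $\mathbf X$ and $\widehat{\mathbf X}$ that differ by at most $C\eta$.

It follows that $\mathbb E(1-\chi)\le C\eta$ under both laws. Since $|t-\psi|\le1-\chi$, we get $|\mathbb Et(\mathbf X)-\mathbb Et(\widehat{\mathbf X})|\le C\eta$. Taking the supremum over $\mathbf u$ bounds the first term of Eq. (11).

The Poincaré inequality gives $\operatorname{var}\psi(\widehat{\mathbf X})\le C/(ks^2)$. Comparing $\psi$ and $\psi^2$ under the two laws then gives $\operatorname{var}\psi(\mathbf X)\le C\eta$. Finally,

$$\operatorname{var}t(\mathbf X)\le2\operatorname{var}\psi(\mathbf X)+2\,\mathbb E(1-\chi(\mathbf X))^2\le C\eta.\qquad\square$$

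## Appendix B: Proof of Theorem 4 in Sec. 5

In this appendix, the constants in $O(\varepsilon_c)$ are absolute.

**Reduction:** We may assume $\mathbf A_c=\boldsymbol\mu_c+\sigma_c\mathbf U$ for a common centered Gaussian $\mathbf U$. For proportional covariances, this follows from Theorem 2.

For $L=o(k)$, let $\mathbf X'$ be the isotropic Gaussian with the mean and variance of $\mathbf X$. The pair has contrast zero, so Theorem 3(a) gives

$$2\|\mathbb EF(\mathbf X)-\mathbb EF(\mathbf X')\|^2=\mathcal G(F;\mathbf X,\mathbf X')+\mathcal G(F;\mathbf X',\mathbf X)\le o(1),$$

uniformly over cascades. Thus every generator may be replaced by its isotropic counterpart.

Put $s^2=(1-p)v_n$ and $\mathbf f_j=(\boldsymbol\mu_{j+1}-\boldsymbol\mu_j)/\sqrt{v_j-v_{j+1}}$. By polarization, the mean-variance constraint gives $\langle\mathbf f_i,\mathbf f_j\rangle\to1$ for $i=j$ and $\langle\mathbf f_i,\mathbf f_j\rangle\to0$ otherwise. Moreover,

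$$\boldsymbol\mu_n-\boldsymbol\mu_c=s\sum_{j=c}^{n-1}\sqrt{\varepsilon_j-\varepsilon_{j+1}}\;\mathbf f_j.\tag{17}$$

**Every profile satisfies Eq. (15):** Choose $\mathbf u$ and $V$ as in the proof of Theorem 3, with $\mathbf A=\mathbf A_n$ and with every $\boldsymbol\mu_c-\mathbf m_1$ included in $V$. Along a subsequence, $t(\mathbf A_c)\to t_c$ in probability for all $c$, where $t_n\ge0$ and $g_c=2t_n(t_n-t_c)$.

For each $k$, we can therefore fix one outcome of $\mathbf U$ such that, along these outcomes and for all $c$,

$$t(\mathbf A_c)\to t_c,\qquad\|\mathbf U\|\to1,\qquad\langle\mathbf U,\boldsymbol\mu_c-\boldsymbol\mu_n\rangle\to0,\qquad\liminf\|Q\mathbf U\|^2\ge1-p.$$

On the segment from $\mathbf A_n$ to $\mathbf A_c$, the hidden radius is at least $\sigma_n\|Q\mathbf U\|\ge s-o(1)$. The squared length of this segment tends to

$$v_c-v_n+(\sigma_c-\sigma_n)^2\le2s^2\varepsilon_c.$$

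Let $\boldsymbol\xi=\nabla t(\mathbf A_n)$. Lemma 1 gives $\|\boldsymbol\xi\|\le(1-t_n^2)/s+o(1)$. In particular, $(\sigma_c-\sigma_n)|\langle\boldsymbol\xi,\mathbf U\rangle|\le\varepsilon_c/2+o(1)$. Taylor's theorem and Eq. (8) with $j=2$ now give

$$t_n-t_c=\langle\boldsymbol\xi,\boldsymbol\mu_n-\boldsymbol\mu_c\rangle+O(\varepsilon_c)+o(1).$$

Along a further subsequence, define $w_j=\lim2t_ns\langle\boldsymbol\xi,\mathbf f_j\rangle/\beta$. Bessel's inequality gives $\|\mathbf w\|\le2t_n(1-t_n^2)/\beta\le1$, and Eq. (17) gives Eq. (15).

**Every $\mathbf w$ is attained:** Write $\mathbf w=\|\mathbf w\|\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|=1$. Let $\mathbf e$ be the unit vector along $\sum_j\bar w_j\mathbf f_j$, and choose $T\ge0$ with $2\tanh T\operatorname{sech}^2T=\beta\|\mathbf w\|$. Move the origin to $\boldsymbol\mu_n$.

If $p>0$, take the span of the top $L-M$ eigenvectors and delete its part orthogonal to all the $\mathbf f_j$. Here $M$ is the fixed number of steps used below. If $p=0$, delete nothing. Now $\mathbf A_c$ has state $(b_c,s_c)$, where

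$$b_c=-s\,S_c(\bar{\mathbf w}),\qquad s_c^2=(1-p)v_c+(v_c-v_n)-b_c^2.$$

The part of its mean orthogonal to $\mathbf e$ has been absorbed into the vector $\mathbf U$ of its state. For $c=n$, that vector is still centered. Note that $|b_c|\le s\sqrt{\varepsilon_c}$ and $s^2\le s_c^2\le s^2(1+2\varepsilon_c)$.

Apply $N_{\mathbf 0}$, which gives positions $a_c=\operatorname{arsinh}(b_c/s_c)$ with $a_n=0$. Then shift by $T$ with error at most $\varepsilon_{n-1}$. The final mean of $\mathbf A_n$ is a multiple of $\mathbf e$ up to $o(1)$, so Eq. (3) gives

$$g_c=2\tanh T\,\big(\tanh T-\tanh(T+a_c)\big)+O(\varepsilon_c).$$

If $\varepsilon_c\le1$, then $a_c=-S_c(\bar{\mathbf w})+O(\varepsilon_c)$, and hence $g_c=\beta S_c(\mathbf w)+O(\varepsilon_c)$. If $\varepsilon_c>1$, Eq. (15) holds because $|g_c|\le4$ and $|S_c(\mathbf w)|\le\sqrt{\varepsilon_c}$. □

**The single normalization of Sec. 5:** Let $p=0$ and $\|\mathbf w\|=1$. Normalize once with

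$$\mathbf m=\boldsymbol\mu_n-\sqrt{v_n/3}\;\mathbf e.$$

The positions are $a_c=\operatorname{arsinh}((s/\sqrt3+b_c)/s_c)$. Thus $\tanh a_n=1/2$ and, for $\varepsilon_c\le1$, $a_c=a_n-\frac{\sqrt3}2S_c(\mathbf w)+O(\varepsilon_c)$. The case $\varepsilon_c>1$ is again trivial. Therefore

$$g_c=\frac{3\sqrt3}8S_c(\mathbf w)+O(\varepsilon_c)=\frac{27}{32}\,\beta S_c(\mathbf w)+O(\varepsilon_c).$$
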